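# Short Proofs for Computation with Sequences of Assemblies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dabagia, Papadimitriou and Vempala studied sequences of neural assemblies in NEMO, a model of the brain with random connectivity and Hebbian plasticity. Their results culminate in the theorem that NEMO simulates Turing machines. We give a short proof of that theorem under the same hypotheses, with eight brain areas instead of ten. Its only probabilistic ingredient is a count of edges out of fixed sets. We also examine their first theorem, on sequence memorization. It cannot be proved as printed, since both of its conclusions have counterexamples. We prove a corrected version, under additional hypotheses, by a leave-one-out argument.

## 1 Introduction

How much analysis does it take to show that a randomly wired network of Hebbian neurons can compute? Dabagia, Papadimitriou and Vempala (2024), henceforth DPV, reach universal computation in the model of Papadimitriou et al. (2020) through a long chain of results. The chain includes a convergence theorem for projection, several lemmas on overlaps between sets of firing neurons, a theorem on learning finite state machines, and a simulation of two stacks. Most of this is needed because every write creates a new assembly, which must stabilize and stay clear of the old ones.

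Here we prove their Turing machine theorem (their Theorem 7) without these steps, by rewriting the tape in place. Hebbian weights never decrease, but a winner-take-all area responds only to their relative sizes. A tape cell can therefore forget a symbol by strengthening its connections to *all the other* symbols. No assembly has to be created during the computation, and after one union bound the proof is deterministic.

The other headline result of DPV, their Theorem 1, says that an area memorizes a sequence of stimuli after repeated presentations. We do not prove that statement at its printed strength, because it is false (Proposition 2). Theorem 3 replaces it, and Corollary 4 gives conditions under which the original conclusions hold with their original constants. The two parts of the paper are independent.

### 1.1 The Neural Model

**Brain areas.** An area has $n$ neurons. Each ordered pair of neurons within an area (loops included), or across a fiber between two areas, carries a synapse independently with probability $p$. Weights start at $1$. We write $e(V,v)$ for the number of synapses from a set $V$ to a neuron $v$.

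**The dynamical system.** The input to a neuron is the total weight of its synapses from neurons that fired on the previous step. In an *open* (disinhibited) area, the $k$ neurons with the largest inputs fire, with ties broken at random. They form the *cap*. A closed area is silent. When $v$ fires one step after $u$, the synapse $u\to v$ is *strengthened*: its weight is multiplied by $1+\beta$. As in DPV, designated $k$-sets can be made to fire externally during training.

**Long-range interneurons.** As in DPV's tape simulation, whether an area opens is a fixed Boolean function of which areas, and which of a few designated assemblies, have just fired. Our interneurons watch thirteen assemblies, have no memory, and follow the same rules for every Turing machine.

**Conventions.** Asymptotics are as $n\to\infty$, and $a\ll b$ means $a=o(b)$. A probability is *negligible* if it is $n^{-\omega(1)}$. Let $\varphi(y)=y\ln y-y+1$. For a binomial $X$ with mean $\nu$, the Chernoff bound says that the tail beyond $y\nu$ has probability at most $e^{-\nu\varphi(y)}$. We also use its standard consequences, for $0<x\le1$ and $t>0$:

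$$\Pr[|X-\nu|\ge x\nu]\le 2e^{-x^2\nu/3},\qquad \Pr[X\ge \nu+t]\le e^{-t^2/(2\nu+2t/3)},\qquad \Pr[X\ge t]\le (e\nu/t)^t .$$

### 1.2 Related work

Papadimitriou et al. (2020) simulated Turing machines with assemblies directed by a stored program. DPV replaced the program by interneurons, relying on the analysis of projection in Papadimitriou and Vempala (2019). We know of no later proof of either theorem considered here.

From DPV we take the ring of three areas that gives a chain of assemblies its direction, the use of command assemblies, and training by forced firing. For sequences we keep their plan of showing that the caps of the first round never change.

Pre-wired chains of neuron groups are the synfire chains of Abeles (1991). Storing a symbol in the relative order of levels that can only rise is the idea behind rank modulation in flash memory (Jiang et al., 2009). Our union bound over the firing times of a single neuron is a leave-one-out argument in the spirit of sample compression (Littlestone and Warmuth, 1986).

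## 2 Computation with sequences of assemblies

### 2.1 Turing completeness

**Theorem 1 (TM simulation).** *Fix a Turing machine $M$ with states $Q$, tape alphabet $\Sigma$ and transition function $\delta$. Suppose that $kp\ge3\ln n$, that $n\ge 2\max\{T^2,|Q|^2|\Sigma|^2\}$, and that*

$$\sqrt{\frac{\ln n}{kp}}\le\beta\le\frac{\ln\frac{n}{2kT}}{72\ln^2 n}.$$

*Then eight areas of $n$ neurons can be trained so that the following holds with probability $1-O(1/n)$. For every input on which $M$ halts within $T$ steps, the network loaded with that input simulates $M$ in at most $(16|\Sigma|+6)\,T$ steps.*

Plasticity stays on throughout, and the network receives no external signal once started. We describe it now and verify it in Section 3.

**The network.** Identify $\Sigma$ with $\mathbb Z_m$ and let $B=16m+6$.

| Areas | Assemblies | Fibers from |
|---|---|---|
| Head $H_0,H_1,H_2$ | $h_j\subseteq H_{j \bmod 3}$ for $-T\le j\le T$ | each other |
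| Cells $P$ | $P_j$ for $-T<j<T$ | $H_0,H_1,H_2$ |
| Dial $U$ | $U_\sigma$ for $\sigma\in\mathbb Z_m$ | $P$ |
| Control $C_0,C_1$ | one in each area per triple $(q,t,\sigma)\in Q\times\{0,\dots,B-1\}\times\mathbb Z_m$ | each other |
| Command $D$ | twelve commands | $C_0,C_1$ |

A command specifies a move $d\in\{-1,0,1\}$, whether to open $P$, and whether to open $U$. The interneurons open the following areas for the next step, and no others:

- $D$ always, and $P$ and $U$ as commanded;
- $H_{i+d}$ (indices mod 3), where $H_i$ is the head area now firing;
- $C_1$ if $U_0$ is firing, and $C_0$ otherwise.

**The schedule.** When the dial opens, it shows the symbol stored in the current cell. While it stays open, it advances by one symbol per step. To write, the cell fires just before the desired symbols come up.

A transition $\delta(q,\sigma)=(q',\rho,d)$ takes a block of steps $t=0,\dots,B-1$. The dial is open on steps $3,\dots,B-1$ and will show $\sigma+t-3$ on step $t$. Area $P$ opens, and the head moves, only as follows.

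1. *Read.* $P$ opens on step $2$.
2. *Erase.* During the $8m$ steps starting at $m+5$, $P$ opens whenever the dial's next symbol, $\sigma+t-2$, differs from $\sigma$.
3. *Write.* During the following $7m$ steps, $P$ opens whenever the dial's next symbol is $\rho$.
4. *Move.* On step $B-1$, the head moves by $d$.

The control counts steps and infers $\sigma$ from the time at which the dial passes zero. For $t<B-1$, the triple $(q,t,\sigma)$ has *0-successor* $(q,t+1,\sigma)$ and *1-successor* $(q,t+1,3-t)$. For $t=B-1$, both successors are $(q',0,0)$.

**Placing the assemblies.** All assemblies are $k$-sets chosen without looking at the graph. The upper bound on $\beta$ gives

$$\beta\le \frac1{72\ln n},\qquad n\ge 2kT(1+72\beta\ln^2n).\tag{1}$$

So the head and cell assemblies can be chosen disjoint. Each remaining area needs at most $K=|Q|Bm$ assemblies. If $Kk\le n$, as happens whenever $k\ll n$, choose these disjoint too and set $\ell=k$.

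Otherwise set $\ell=\lceil 3\ln n/p\rceil\le4\beta^2k$. Give each assembly a *private part* of $\ell$ neurons together with a core of $k-\ell$ neurons common to its area, and set aside $k-\ell$ *spare* neurons. These fit, since (1) gives $(n-2k)/\ell\ge36\ln^2n\ge K$. When $\ell=k$, the private part is the whole assembly and there are no spares.

**Training.** To *rehearse* $a\to b$, make $a$ fire alone, then $b$ alone, then nothing. A *soft link* is made by seven rehearsals. A *hard link* is made by $N$ rehearsals in which the core of $a$ is replaced by the spares, where $N$ is the least integer with

$$(1+\beta)^N>2k(1+\beta)^{BT+7}.$$

We make the following links, whenever both ends exist:

- soft links from $h_j$ to $h_{j-1},h_j,h_{j+1}$ and $P_j$, and from $P_j$ to itself;
- a hard link from $U_\sigma$ to $U_{\sigma+1}$;
- hard links from each assembly of a triple $(q,t,\sigma)$ with $q$ nonterminal to its 0-successor in $C_0$, to its 1-successor in $C_1$, and to the command that the schedule prescribes for step $t+2 \pmod B$.

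The input is loaded by making a soft link from each $P_j$ to $U_\sigma$, where $\sigma$ is the initial content of square $j$. Training and loading take $O(T+\beta^{-1}\ln n)$ steps in all.

### 2.2 Sequence memorization

Let $S_1,\dots,S_L$ be $k$-sets in an input area, any two sharing at most $\Delta\ge1$ neurons. They are presented in order to an open area $A$ for $T$ rounds, each round starting from rest. After every round, *homeostasis* rescales each neuron's incoming weights to have sum $1$.

Let $A_\sigma(t)$ be the cap produced by $S_\sigma$ in round $t$. After training, a single cue $S_i$ produces caps $\widehat A_i,\dots,\widehat A_L$. Recall is *perfect* if $\widehat A_j=A_j(1)$ for all $i\le j$.

Theorem 1 of DPV assumes

$$L\le \frac n{2k},\quad kp\ge3\ln n,\quad \Delta\le\frac{k}{(2\ln n)^2},\quad \beta\le\frac{\ln\frac n{2kL}}{2\max\{\Delta p,6\ln n\}^2},\quad T\ge\frac1{\beta\ln(n/k)},\tag{2}$$

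and draws two conclusions:

- **(E)** $\mathbb E|\widehat A_j\cap A_j(1)|/k\ge1-(k/n)^{2\beta T}$ for all $i\le j$.
- **(P)** If $T\ge\frac1{2\beta}\sqrt{\ln(nL)/\ln(n/k)}$, then recall is perfect w.h.p.

**Proposition 2.** *The hypotheses (2) imply neither (E) nor (P).*

The first failure arises because the total strengthening must overcome relative fluctuations of order $\sqrt{\ln n/kp}$. The second arises because homeostasis can undo a very weak first round. The corrected statement accounts for both.

**Theorem 3 (Sequence copy, corrected).** *Fix $\varepsilon\in(0,1)$. Suppose that $kp\ge3\ln n$, $p\le\frac12$, $kL\le n^{1-\varepsilon}$, $\Delta\ll k$, and*

$$\sqrt{\frac{\ln n}{np}}\ll\beta\ll\frac{\sqrt{kp\ln n}}{p(\Delta+k^2n^{\varepsilon/2-1})},\qquad 7\sqrt{\frac{\ln n}{kp}}\le T\ln(1+\beta)=O(1).$$

*Then, with probability $1-O(n^{-\varepsilon})$, every round produces the same caps and recall is perfect. If $T\ln(1+\beta)\gg\sqrt{\ln n/kp}$, the failure probability is negligible.*

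For example, $\beta=\sqrt{\ln n/kp}$ is always allowed, and then nine presentations suffice.

**Corollary 4.** *Assume (2), together with $p\le\frac12$, $k\le\sqrt n$, $kL\le n^{1-\varepsilon}$, $\beta\gg\sqrt{\ln n/np}$ and $\beta T=O(1)$. Then (P) holds if $kp\ge200\ln n$, and (E) holds for large $n$ if $kp\gg\ln^3n$.*

## 3 Proofs

**Proof sketches.** For Theorem 1, a lead of seven strengthenings outweighs every fluctuation in the graph, so it remains only to count strengthenings. For Theorem 3, we compare the first-round inputs with variables that are independent across neurons, and deduce that each neuron joins boundedly many caps. Each round then strengthens all the active synapses of a winner and almost none of a loser's. This gives both stability and recall.

### 3.1 Turing completeness

An assembly $a$ *points to* an assembly $b$ if, for some $c$, every synapse from $a$ to $b$ has been strengthened at least $c+7$ times, and every synapse from $a$ to the rest of $b$'s area at most $c$ times.

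**Lemma 5 (Following links).** *With probability $1-O(1/n)$, the graph has the following property. Suppose that, within $BT$ steps of loading, an open area receives its input from one or two assemblies.*

*(a) If these are head or cell assemblies, all pointing to the same assembly $b$ of that area, then $b$ fires.*

*(b) If exactly one hard link leads from them into that area, then its target fires.*

**Proof.** Let $a$ be a head or cell assembly, and let $v$ be a neuron in an area to which it projects. Then $|e(a,v)-kp|\le3\beta kp$, except with probability $2e^{-3\beta^2kp}\le2n^{-3}$. Similarly, a private part has a synapse to a given neuron in an area to which it projects, except with probability $(1-p)^\ell\le n^{-3}$. There are $O(n^2)$ such pairs. Assume that none is exceptional.

(a) Each active assembly gives every neuron of $b$ more input than it gives any other neuron of the area, because $(1+\beta)^7(1-3\beta)>1+3\beta$ for $0<\beta<1/21$.

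(b) Each neuron of the target receives at least $(1+\beta)^N$. Any other neuron has at most $2k$ active synapses. None of these was strengthened in making a hard link, since an assembly contains no spare neuron and meets no private part but its own. So that neuron receives at most $2k(1+\beta)^{BT+7}$. ∎

**Proof of Theorem 1.** Start by firing $h_0$, the assembly of $(q_0,0,0)$ in $C_0$, and the command that opens neither $P$ nor $U$ and has $d=0$. Here $q_0$ is the initial state. We check by induction on time that each open area fires the intended assembly.

*Head and cells.* The open head area receives input only from the current $h_j$, which points to exactly one assembly in each head area. An open $P$ receives input from $h_j$ and possibly from $P_j$, and both point to $P_j$. No other cell can be active, since $P$ is closed when the head moves. Lemma 5(a) applies in both cases. Following a pointer only increases its lead, so these pointers persist.

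*Control, command and dial.* Exactly one control assembly fires at each step. By Lemma 5(b), it triggers its command and the successor selected by the interneurons. The same lemma shows that an active dial advances by one if it stays open, whether or not a cell is firing.

*Tape.* Let $c_j(\sigma)$ count the times $P_j$ has been followed by $U_\sigma$. We claim that at the start of each block:

> The count of the symbol on square $j$ exceeds each other count $c_j(\cdot)$ by exactly seven.

Loading establishes this. It implies that $P_j$ points to $U_\sigma$ for the symbol $\sigma$ on square $j$, because the cells are disjoint and a neuron outside $U_\sigma$ lies in at most one dial assembly.

Consider a block that starts in state $q$ on square $j$, with count $c+7$ for $\sigma$ and $c$ for the other symbols. On step 2 the cell fires and the dial is silent, so $U_\sigma$ fires on step 3 by Lemma 5(a). The dial then shows zero exactly on those steps $t\ge3$ with $\sigma=3-t$ in $\mathbb Z_m$, and first does so by step $m+2$. From step $m+3$ on, the control therefore holds the true value of $\sigma$.

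The control on step $t$ determines the command on step $t+1$, which takes effect on step $t+2$. The schedule does not depend on $\sigma$ before step $m+5$, so it is carried out correctly.

Reading raises the count of $\sigma$ to $c+8$. The eight erasing revolutions raise every other count to $c+8$. The seven writing revolutions raise the count of $\rho$ to $c+15$. The counts of other cells are unchanged, so the claim is preserved. The head moves by $d$ and the control passes to $(q',0,0)$.

Each block thus performs one step of $M$. After at most $T$ blocks, the control shows the accepting or rejecting state that $M$ reaches. ∎

### 3.2 Sequence memorization

Write $\mu=kp$ and $s=\sqrt{\mu\ln n}$, so that $\ln n\le s\le\mu$. A synapse strengthened $c$ times has *raw weight* $(1+\beta)^c$. After the first round, the true weights into $v$ are the raw weights divided by a normalizer $N_v$, their sum at the end of the latest completed round.

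We need three facts about the binomial distribution.

**Lemma 6.** *Under the hypotheses of Theorem 3, the following hold for large $n$.*

*(a) If $X\sim\mathrm{Bin}(k,p)$ and $0<\theta\le1/\sqrt3$, then $e^{-4\theta}\mu\le X\le e^{2\theta}\mu$, except with probability $2e^{-2\theta^2\mu}$.*

*(b) For each $\eta=o(1)$ there is $\gamma=o(1)$ such that $\Pr[|\mathrm{Bin}(j,p)-jp|>\gamma s]$ is negligible, uniformly over $j\le\eta k$.*

*(c) Let $Z\sim\mathrm{Bin}(N,p)$ with $N\in\{k,2k\}$, and let $\alpha=\varepsilon/300$. For some $\tau$,*

$$\Pr[Z\ge\tau]\ge kn^{\varepsilon/10-1},\qquad \Pr[Z\ge\tau-2\alpha s]\le q:=kn^{\varepsilon/5-1}.$$

**Proof.** (a) We have $\varphi(e^x)=x^2\int_0^1ue^{xu}\,du$. Hence $\varphi(e^{2\theta})\ge2\theta^2$. Also $\varphi(e^{-4\theta})/\theta^2$ decreases in $\theta$ and exceeds $2$ at $\theta=1/\sqrt3$. Apply the Chernoff bound.

(b) Let $C\to\infty$ so slowly that $\eta C^2e^C\le1$, and take $\lambda=\pm C\ln n/s$. For $X\sim\mathrm{Bin}(j,p)$,

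$$\mathbb Ee^{\lambda(X-jp)}\le\exp\big(jp(e^\lambda-1-\lambda)\big)\le\exp(\eta\mu\lambda^2e^C)\le n.$$

With $\gamma=C^{-1/2}$, Markov's inequality bounds the probability by $2n^{1-\sqrt C}$.

(c) Let $\tau$ be the largest integer satisfying the first inequality. Put $x=1.7\sqrt{\ln n/Np}\le0.982$. For $1\le j\le(1+x)Np$, the assumption $p\le\frac12$ gives

$$\frac{\Pr[Z=j-1]}{\Pr[Z=j]}=\frac{j(1-p)}{(N-j+1)p}\le\frac{1+x}{1-x}\le e^{5x}\le n^{9/s}.$$

Values above $Np+\frac53\sqrt{Np\ln n}$ have total probability at most $1/n$. Shift each remaining value that is at least $\tau-2\alpha s$ upward by $\lceil2\alpha s\rceil+1\le3\alpha s$. It stays below $(1+x)Np$ and lands above $\tau$. Hence

$$\Pr[Z\ge\tau-2\alpha s]\le 1/n+n^{27\alpha}\Pr[Z>\tau]\le q.\qquad∎$$

**Proof of Theorem 3.** Write $A_\sigma=A_\sigma(1)$ and $A_0=\emptyset$. Let $I_\sigma=S_\sigma\cup A_{\sigma-1}$ be the set that drives step $\sigma$. Let $O_\sigma$ consist of the members of $A_\sigma$ that lie in an earlier cap. Draw the tie-breaking orders in advance. All error terms below are uniform over neurons, steps and rounds.

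*Independent inputs.* For each step, introduce $k$ dummy neurons with their own random synapses into $A$. They play no part in the dynamics. Let $F_\sigma$ be the first $|O_\sigma|$ dummies of step $\sigma$, and put

$$X_\sigma(v)=e(S_\sigma,v),\qquad Y_\sigma(v)=e\big((A_{\sigma-1}\setminus O_{\sigma-1})\cup F_{\sigma-1},\,v\big),\qquad Z_\sigma=X_\sigma+Y_\sigma .$$

The synapses counted by $Y_\sigma$ have not been examined before step $\sigma$. So $Y_1=0$, and the variables $Y_\sigma(v)$ with $\sigma\ge2$ are $\mathrm{Bin}(k,p)$, independent of each other and of all the $X$'s.

Let $\theta=\min\{T\ln(1+\beta)/7,\,1/\sqrt3\}$, so that $\theta^2\mu\ge\ln n$. By Lemma 6(a), except with probability $4nLe^{-2\theta^2\mu}$,

$$\text{all }X_\sigma(v),\text{ and all }Y_\sigma(v)\text{ with }\sigma\ge2,\text{ lie in }[e^{-4\theta}\mu,\ e^{2\theta}\mu].\tag{3}$$

This exceptional probability is $O(n^{-\varepsilon})$, and it is negligible if $T\ln(1+\beta)\gg\sqrt{\ln n/\mu}$. It therefore suffices to bound all other exceptions by $O(n^{-b})$ for an arbitrary constant $b\ge1$. Set

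$$r=\Big\lceil\frac{2(b+1)}\varepsilon\Big\rceil,\qquad m_1=k^2n^{\varepsilon/2-1}+\sqrt{\ln n},\qquad m_2=kn^{-\varepsilon/2}+\sqrt{\ln n}.$$

Then $m_1\le m_2$. We use Lemma 6(b) with $\eta=(r\Delta+m_2)/k=o(1)$.

*Candidates.* Take $\tau_\sigma$ from Lemma 6(c) for the law of $Z_\sigma(v)$. Call $v$ a *candidate* at $\sigma$ if $Z_\sigma(v)\ge\tau_\sigma-\alpha s$.

A neuron is a candidate at $j\le r$ given steps with probability at most $2q^j$. To see this, resample independently, in each of these $Z_\sigma(v)$, the synapses from the at most $r\Delta$ neurons that $S_\sigma$ shares with the other given stimuli. The resulting variables are independent. By Lemma 6(b), each has changed by less than $\alpha s$, except with negligible probability. Lemma 6(c) gives the bound.

It follows that, with probability $1-O(n^{-b})$:

1. At each step, at least $k$ neurons have $Z_\sigma(v)\ge\tau_\sigma$.
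2. No neuron is a candidate at $r$ steps.
3. Any two steps share at most $m_1$ candidates, and each step shares at most $m_2$ candidates with all other steps combined.

Indeed, the count in item 1 is binomial with mean at least $kn^{\varepsilon/10}$. Item 2 fails with probability at most $2n(Lq)^r\le2n^{-b}$. The counts in item 3 are binomial with means at most $2nq^2\le2n^{-\varepsilon/10}m_1$ and $2nLq^2\le2n^{-\varepsilon/10}m_2$. Each exceeds its bound with probability at most $(2en^{-\varepsilon/10})^{\sqrt{\ln n}}$, which is negligible.

*Leaving one neuron out.* We claim the following, up to a negligible exception. Suppose that $v$ fires at most $r$ times before step $\sigma$ of the first round. Let $V$ be one of $O_{\sigma-1}$, $F_{\sigma-1}$, or $I_\sigma\cap I_\rho$ with $\rho<\sigma$. If $|V|\le\eta k$, then

$$e(V,v)=p|V|+o(s).\tag{4}$$

The difficulty is that $V$ depends on the synapses into $v$. To remove this dependence, fix a set $W$ of at most $r$ steps. Run the first round with $v$ forced to fire exactly on $W$, filling the remaining places in each cap with the best other neurons. This run never examines a synapse into $v$, so Lemma 6(b) applies to its sets $V$.

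There are polynomially many choices of $v$, $W$, $\sigma$ and $\rho$, so a union bound covers them all. When $W$ is the set of steps before $\sigma$ on which $v$ really fires, the forced run agrees with the real one before step $\sigma$. This proves the claim. The rest of the proof is deterministic.

*The first round.* We show by induction on $\sigma$ that $A_\sigma$ consists of candidates at $\sigma$. Suppose this holds for the earlier caps. By items 2 and 3, each neuron has fired fewer than $r$ times, $|O_{\sigma-1}|\le m_2$, and $|I_\sigma\cap I_\rho|\le\Delta+m_1$ for $\rho<\sigma$. So (4) gives

$$e(A_{\sigma-1},v)=Y_\sigma(v)+o(s),\qquad e(I_\sigma\cap I_\rho,v)\le p(\Delta+m_1)+o(s).\tag{5}$$

A synapse from $I_\sigma$ to $v$ has been strengthened only if it starts in $I_\rho$ for an earlier step $\rho$ on which $v$ fired. Plasticity therefore adds at most

$$\big((1+\beta)^r-1\big)\,r\,\big(p(\Delta+m_1)+o(s)\big)=o(s)$$

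to the input of $v$, by the upper bound on $\beta$ and since $\beta=O(1)$. That input is thus $Z_\sigma(v)+o(s)$. By item 1, every winner has $Z_\sigma(v)\ge\tau_\sigma-o(s)$, and so is a candidate. This completes the induction.

Hence (5) holds for all $\sigma$ and all $\rho\ne\sigma$, and each neuron lies in fewer than $r$ caps. In particular:

> (∗) If $v\notin A_\sigma$, then only $o(\mu)$ synapses from $I_\sigma$ to $v$ are strengthened in the first round.

*Later rounds.* Suppose that the first $t\ge1$ rounds produced the same caps, and put $g=(1+\beta)^t=O(1)$. Every in-degree is $2np(1+o(\beta))$, by the lower bound on $\beta$ and the Chernoff bound. (We exclude this one further negligible event at the outset.) By (3) and (5), each neuron has $O(\mu)$ strengthened synapses, each of raw weight at most $g^r=1+O(g-1)$. Since $\mu\ll np$ and $\beta\le g-1$,

$$N_v=2np\,\big(1+o(g-1)\big).\tag{6}$$

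Suppose that round $t+1$ also agrees with the first before step $\sigma$. Let $x$ be the smallest first-round input of a member of $A_\sigma$ on step $\sigma$. By (3), $x=\Omega(\mu)$.

Since that moment, every synapse from $I_\sigma$ to $A_\sigma$ has been strengthened at least $t$ times. So the members of $A_\sigma$ now have raw input at least $gx$. By (∗), every other neuron has raw input at most

$$x+(g^r-1)(1+\beta)^r\,o(\mu)=x\big(1+o(g-1)\big).$$

By (6), normalization does not close this gap, and $A_\sigma$ fires again. By induction, all rounds agree.

*Recall.* Now let $g=(1+\beta)^T\ge e^{7\theta}$, and note that $s\le\theta\mu\le(g-1)\mu$. Suppose that $S_\sigma$ fires alone, or that $\sigma\ge2$ and $A_{\sigma-1}$ fires alone. By (3) and (5), a member of $A_\sigma$ has raw input at least

$$g\big(e^{-4\theta}\mu-o(s)\big)\ge\big(g^{3/7}-o(g-1)\big)\mu .$$

By (∗), any other neuron has raw input at most

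$$e^{2\theta}\mu+o(s)+(g^{2r}-1)\,o(\mu)\le\big(g^{2/7}+o(g-1)\big)\mu .$$

The exponent $2r$ allows for plasticity during the earlier steps of recall. Since $g$ is bounded, $g^{3/7}-g^{2/7}=\Omega(g-1)$, and this gap survives (6). Thus the cue $S_i$ triggers $A_i$, and each cap triggers the next. ∎

**Proof of Corollary 4.** We may assume $\varepsilon\le\frac12$. By (2), $\beta=o(1)$ and $\beta p\Delta\le1/12$. Since $k\le\sqrt n$, we also have $pk^2n^{\varepsilon/2-1}\le\sqrt{kp}$. So $\beta$ satisfies the hypotheses of Theorem 3, and $T\ln(1+\beta)=(1-o(1))\beta T$.

In (P) we have $\beta T\ge\frac12>7/\sqrt{200}$, so the theorem applies. If $kp\gg\ln^3n$, then $\beta T\ge1/\ln n\gg\sqrt{\ln n/kp}$. The failure probability is then negligible, hence eventually below $(k/n)^{2\beta T}=n^{-O(1)}$. This gives (E). ∎

**Proof of Proposition 2.** Both examples have $\Delta=1$ and satisfy (2) for large $n$.

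*Failure of (E).* Take two disjoint stimuli, $k=\lfloor\sqrt n\rfloor$, $\mu=3\ln n$, $\beta=1/\ln^2n$ and $T=\lceil1/(\beta\ln(n/k))\rceil$. Then (E) promises an expected overlap of at least $(1-e^{-2})k$.

The variables $X(v)=e(S_2,v)$ and $Y(v)=e(A_1(1),v)$ are independent $\mathrm{Bin}(k,p)$, and $A_2(1)$ is the cap of $X+Y$. Since $\beta T\to0$, all raw weights are $1+o(1)$. W.h.p. all in-degrees are $(1+o(1))2np$. The cue $S_2$ therefore ranks neurons by $(1+o(1))X(v)$.

Stirling's formula gives $\Pr[X\ge1.6\mu]\ge n^{-3\varphi(1.6)-o(1)}\ge n^{-0.46}$. So w.h.p. more than $k$ neurons reach this level, and every member of $\widehat A_2$ has $X\ge1.5\mu$. On the other hand, $\Pr[X+Y\ge2.9\mu]\le n^{-6\varphi(1.45)}\le n^{-0.53}$. Hence w.h.p. all but $o(k)$ members of $\widehat A_2$ have $X>Y$.

By the symmetry between $X$ and $Y$, at most half the members of $A_2(1)$ have $X>Y$ in expectation. The expected overlap is thus at most $(\frac12+o(1))k$.

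*Failure of (P).* Take $L=1$, $k=n/4$, $p=\frac12$, $\beta=1/n$, and any $T$ allowed by (2) and (P). Let $X(v)=e(S_1,v)$, and let $R(v)$ count the other synapses into $v$. W.h.p. all these numbers are positive.

After the first round, neurons are ranked by the score $(1+\beta)^fX/R$, where $f$ is the number of times the neuron has fired. Only the winners' scores increase, so $\widehat A_1=A_1(2)$.

Write $X=\frac k2(1+\xi/\sqrt k)$ and $R=\frac{7k}2(1+\zeta/\sqrt{7k})$. The variables $\xi(v)$ and $\zeta(v)$ are independent and asymptotically standard normal. So w.h.p. $A_1(1)$ contains every neuron with $\xi\ge1$ and none with $\xi\le0$. Also w.h.p. some neuron $u$ has $(\xi,\zeta)\in[1,2]\times[5,6]$, and some neuron $v$ has $(\xi,\zeta)\in[-1,0]\times[-6,-5]$.

In round 2, the logarithms of their scores equal a common constant plus $(\xi-\zeta/\sqrt7+o(1))/\sqrt k$. Thus $v\notin A_1(1)$ outranks $u\in A_1(1)$, and so $\widehat A_1\ne A_1(1)$. ∎

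## 4 Discussion

Universality in NEMO needs only that the input from a fixed set be concentrated and that repeated firing change relative weights. Our network differs from that of DPV in designating all its assemblies in advance. They designate state and symbol assemblies but let the others emerge, a feature that their theorem does not require.

We have treated the machine as fixed, and the constant in the running time depends on its alphabet. The proof uses the size of the machine only to fit the assemblies into their areas. For instance, if the alphabet is fixed and $k\le\sqrt n$, then $(n-2k)/\ell\gg\sqrt n$ for $\ell=\lceil3\ln n/p\rceil$. In that case $|Q|$ may grow up to the stated bound $n\ge2|Q|^2|\Sigma|^2$.

For sequence memorization, Proposition 2 shows that the printed hypotheses must change. It does not show that every restriction in Theorem 3 is necessary. We leave open what holds when $kL$ is close to $n$, when $p>\frac12$, when $\beta$ exceeds our upper bound, or when $\beta T$ is unbounded. We have not revisited DPV's scaffold theorem or their particular network for learning finite state machines.
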